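# ON THE SAMPLE COMPLEXITY OF MOMENTUM IN DIAGONAL LINEAR NETWORKS: A QUADRATIC LOWER BOUND FOR UNIFORM SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

As its initialization vanishes, gradient flow on a two-layer diagonal linear network uniformly recovers all $k$-sparse vectors in $[-a,a]^d$ from $O(k\log d)$ noiseless samples. We show that the heavy-ball (HB) and Nesterov (NAG) flows lose this guarantee. For fixed learning rate, momentum factor and $a$, they need $\Omega(\min\{k^2,d\})$ samples on every design with normalized columns, and $O(k^2\log d)$ samples suffice. The obstruction is the initial gradient. If it opposes a true feature strongly enough to exceed critical damping, then there are arbitrarily small initializations at which a weight carrying a true feature converges to zero. For designs whose cumulative coherence is below an absolute constant, we prove that this obstruction gives the exact threshold for uniform recovery. A corresponding lower bound holds for discrete HB stopped after any number of iterations chosen independently of the signal. All lower bounds concern the worst case over signals.

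## 1 INTRODUCTION

Diagonal linear networks are a basic example of regularization by the optimizer. When $\theta=u\odot u-v\odot v$ is fitted by gradient flow (GF) from a vanishing initialization, the result minimizes the $\ell_1$-norm among interpolators (Woodworth et al., 2020). In this *rich regime*, the uniform guarantees of compressed sensing become guarantees about training.

The paper *On the Role of Momentum in the Implicit Bias of Gradient Descent for Diagonal Linear Networks*, cited below as [RM], analyzes HB and NAG flow to first order in the learning rate. It identifies two effects. Momentum reduces the effective initialization, which is argued to help sparse regression. It also introduces a dependence on the initial gradient, which may hurt. Appendix C.5 of [RM] argues that the second effect becomes negligible at small initialization, where the $\ell_1$ bias returns. This suggests a strengthening:

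**(Q):** *With fixed hyper-parameters and vanishing initialization, does momentum inherit the uniform sparse recovery guarantee of GF?*

**Our contribution.** The answer is no for every normalized design with substantially fewer than $\min\{k^2,d\}$ samples. We study the flows of [RM] without expanding in the learning rate. They depend on one inertia parameter $\lambda$.

- If the initial gradient opposes a true feature and has size above $1/(4\lambda)$, then some true feature is erased along a sequence of vanishing initializations (Theorem 1).
- Uniform recovery of $k$-sparse vectors in $[-a,a]^d$ therefore requires $4\lambda a\kappa_{k-1}\le1$, where $\kappa_{k-1}$ is the cumulative coherence of the design. When $\kappa_{k-1}$ is below an absolute constant, the condition is also sufficient (Theorem 2).
- For fixed $\lambda a$ and $d\ge k^2$, the sample complexity is $k^2$ up to constants and a factor $\log d$ (Corollary 1). The lower bound extends to discrete HB with a signal-independent stopping time (Theorem 3).

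**Organization.** Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

### RELATED WORKS

Vaškevičius et al. (2019) and Chou et al. (2023) proved sparse recovery guarantees for diagonal networks without momentum. Pesme & Flammarion (2023) and Zhao et al. (2026) described the GF trajectory at vanishing initialization. Even et al. (2023) and Sanyal et al. (2026) studied how large steps change the bias of gradient descent (GD). For momentum, the closest works are [RM] and Papazov et al. (2024), which characterize the limit through regularizers that depend on the trajectory. To our knowledge, no published result gives a sample lower bound for momentum on all normalized designs, or an exact threshold for uniform recovery. The Appendix gives a closer comparison and credits the techniques we use.

## 2 PRELIMINARIES

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\odot$ for the entrywise product, and $x_\pm=\max\{\pm x,0\}$. For $2\le k\le d$ and $a>0$, let $\Sigma_{k,a}$ be the set of vectors in $[-a,a]^d$ with at most $k$ nonzero entries.

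**Sparse regression.** The design is $X\in\mathbb R^{n\times d}$, the labels are $y=X\theta^*$, and the loss is $L(\theta)=|X\theta-y|^2/(2n)$. Throughout, the columns are normalized so that $G=X^TX/n$ has unit diagonal. The negative gradient is $g=G(\theta^*-\theta)$. The *cumulative coherence* (Tropp, 2004) is

$$\kappa_m=\max_j\ \max_{|S|=m,\ j\notin S}\ \sum_{l\in S}|G_{jl}|.$$

**HB and NAG flow.** Let $w=(u,v)$ and $\theta=u\odot u-v\odot v$. We use the unbiased initialization $u_j(0)=v_j(0)=\sqrt\xi$ with zero velocity. For learning rate $\eta$ and momentum factor $\mu\in(0,1)$, the flow in [RM], due to Kovachki & Stuart (2021), is $\alpha\ddot w+\dot w+\nabla_wL/(1-\mu)=0$. Measuring time in units of $\alpha$ gives

$$\ddot u+\dot u=\lambda\,g\odot u,\qquad \ddot v+\dot v=-\lambda\,g\odot v,\tag{1}$$

where $\lambda=2\alpha/(1-\mu)$. Explicitly,

$$\lambda_{\rm HB}=\frac{\eta(1+\mu)}{(1-\mu)^2},\qquad \lambda_{\rm NAG}=\frac{\eta(1-\mu+2\mu^2)}{(1-\mu)^2}.$$

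The following auxiliary fact makes $\theta(\infty)$ well defined.

**Proposition 1** (Existence of the limit). *For all $X$, $\theta^*$ and $\lambda,\xi>0$, the solution of (1) converges to a critical point of the loss as a function of $w$.*

**Definition 1** (Uniform recovery). *The flow recovers $\Sigma_{k,a}$ uniformly if*

$$\lim_{\xi\to0}\ \sup_{\theta^*\in\Sigma_{k,a}}|\theta(\infty)-\theta^*|=0.$$

**Definition 2** (Erasure). *A true feature $l$ is erased if $\theta^*_l>0$ and $u_l(\infty)=0$, or if $\theta^*_l<0$ and $v_l(\infty)=0$.*

An erased coefficient ends at zero or with the wrong sign, so its error is at least $|\theta_l^*|$.

## 3 LIMITS OF SPARSE RECOVERY BY HB AND NAG FLOW

**Recovery by GF.** GF recovers $\Sigma_{k,a}$ uniformly, for every $a$, whenever $X$ has the null space property of order $k$ (Woodworth et al., 2020; Chou et al., 2023). A random sign matrix has this property with high probability once $n\ge Ck\log(ed/k)$ (Foucart & Rauhut, 2013).

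### 3.1 ERASURE BY THE INITIAL GRADIENT

**Theorem 1** (An opposing initial gradient erases a feature). *Suppose some $j$ in the support of $\theta^*$ satisfies*

$$\operatorname{sign}(\theta_j^*)\,\frac{(X^Ty)_j}{n}<-\frac1{4\lambda}.\tag{2}$$

*(a) There is a sequence $\xi\to0$ along which the flow erases a true feature of $\theta^*$.*

*(b) Let $s_0=\sqrt n/(4\lambda|y|)<1$. For every sufficiently small $\xi$, there is $s\in[s_0,1]$ such that the flow with signal $s\theta^*$ erases a true feature.*

**Remark.** At an erased feature, the effective initialization $|u_l(\infty)v_l(\infty)|$ is exactly zero. The initial gradient can thus drive the mitigation effect of [RM] to its extreme, and the outcome is harmful. No assumption is made on $X$ beyond normalization, so $\theta^*$ may be the unique minimum $\ell_1$-norm interpolator.

These failures can occur at zero training loss and on open sets of parameters.

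**Proposition 2** (Erasure with interpolation). *Suppose $|G_{1j}|<|G_{12}|<1$ for all $j\ge3$, and columns $3,\dots,d$ span $\mathbb R^n$. For every $\lambda>0$, there is a nonempty open set of signals supported on $\{1,2\}$ with the following properties. For all small $\xi$, the limit interpolates and is continuous in the initialization scale and the signal. Along a sequence $\xi\to0$, feature $2$ is erased.*

After relabelling columns, the hypothesis holds for generic normalized designs with $n\ge2$ and $d\ge n+2$.

### 3.2 THE EXACT THRESHOLD AND THE SAMPLE COMPLEXITY

**Theorem 2** (Threshold for uniform recovery). *There is an absolute constant $c_0>0$ such that the following hold.*

*(a) On every normalized design, if $4\lambda a\kappa_{k-1}>1$, then*

$$\liminf_{\xi\to0}\ \sup_{\theta^*\in\Sigma_{k,a}}|\theta(\infty)-\theta^*|>0.$$

*(b) If $\kappa_{k-1}\le c_0$ and $4\lambda a\kappa_{k-1}\le1$, then the flow recovers $\Sigma_{k,a}$ uniformly.*

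**Remark.** Part (b) allows $\lambda a\gg1$, where large coefficients overshoot and oscillate. Those oscillations do no harm. The threshold is reached when interference from other features can make a weight oscillate while it is still small.

**Corollary 1** (Quadratic sample complexity). *Let $\Lambda=\lambda a$.*

*(a) On every normalized design, uniform recovery of $\Sigma_{k,a}$ requires*

$$n\ge8\Lambda^2\min\Big\{(k-1)^2,\ \frac{d}{1+16\Lambda^2}\Big\}.\tag{3}$$

*(b) If $X$ has independent uniform $\pm1$ entries and $n\ge C(1+\Lambda)^2k^2\log d$, with $C$ absolute, then uniform recovery holds with probability at least $1-1/d$.*

*(c) There is $c(\Lambda)>0$ such that, on every normalized design with $n<c(\Lambda)\min\{k^2,d\}$, some $k$-sparse signal with nonzero entries $\pm a$ has a feature erased along a sequence $\xi\to0$.*

For $\Lambda\ge1$ and $d\ge\Lambda^2k^2$, parts (a) and (b) match in both $\Lambda$ and $k$, up to constants and a factor $\log d$. Part (c) shows that the lower bound does not rely on signals with tiny entries.

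### 3.3 DISCRETE HB AND THE EFFECTS OF HYPER-PARAMETERS

Consider the algorithm $w_{t+1}=w_t+\mu(w_t-w_{t-1})-\eta\nabla_wL(w_t)$, with every entry of $w_{-1}=w_0$ equal to $\sqrt\xi$.

**Theorem 3** (Lower bound for discrete HB). *Suppose $2\eta a\kappa_{k-1}>(1-\sqrt\mu)^2$. There are $\varepsilon,\xi_0>0$ such that, for all $\xi<\xi_0$ and every iteration count $T\ge0$,*

$$\sup_{\theta^*\in\Sigma_{k,a}}|\theta_T-\theta^*|\ge\varepsilon.$$

*The hypothesis holds on every normalized design that violates (3) with $\Lambda=\eta a/(2(1-\sqrt\mu)^2)$.*

The ratio of the discrete and continuous thresholds tends to one as $\mu\to1$.

For a concrete case, take $n=40$, $d=100$, $\eta=0.03$ and $\mu=0.9$, as in Section 3.1.1 of [RM]. Then $\lambda_{\rm HB}=5.7$ and $\lambda_{\rm NAG}=5.16$. The bound $\kappa_1^2\ge(d-n)/(n(d-1))$ of Welch (1974) gives $\kappa_1>0.12$. Hence Theorems 2(a) and 3 apply to every normalized design of this size, already for $k=2$ and $a=1$.

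## 4 CONCLUSION

The first-order analysis of momentum cannot be upgraded to the uniform guarantee of GF. At fixed hyper-parameters and signal amplitude, and with $d\ge k^2$, the number of samples needed is quadratic in the sparsity. Equivalently, with $n\asymp k\log d$ samples, $\lambda a$ must be $O(\sqrt{\log d/k})$ when $d\ge Ck^2$ and $k\ge\log d$.

We do not estimate the measure of the bad signals or initializations, and it may be very small. Our positive result concerns the flow and gives no rate in $\xi$. The exact threshold when $\kappa_{k-1}>c_0$ remains open, as does a converse for the discrete algorithms.

## REFERENCES

- [RM] *On the role of momentum in the implicit bias of gradient descent for diagonal linear networks.*
- Chou, Maly, Rauhut (2023). More is less: inducing sparsity via overparameterization. arXiv:2112.11027.
- Davis, Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*
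- Even, Pesme, Gunasekar, Flammarion (2023). (S)GD over diagonal linear networks. arXiv:2302.08982.
- Foucart, Rauhut (2013). *A Mathematical Introduction to Compressive Sensing.*
- Haraux, Jendoubi (1998). Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *J. Differential Equations.*
- Josz, Lai, Li (2023). Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. *SIAM J. Optim.*
- Kovachki, Stuart (2021). Continuous time analysis of momentum methods. *JMLR.*
- McLeod, Troy, Weissler (1990). Radial solutions of $\Delta u+f(u)=0$ with prescribed numbers of zeros. *J. Differential Equations.*
- Papazov, Pesme, Flammarion (2024). Leveraging continuous time to understand momentum when training diagonal linear networks. arXiv:2403.05293.
- Pesme, Flammarion (2023). Saddle-to-saddle dynamics in diagonal linear networks. arXiv:2304.00488.
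- Sanyal, Jacobs, Burkholz (2026). Mind the drift: diagonal linear networks under large learning rates. arXiv:2610.06120.
- Schnass, Vandergheynst (2008). Dictionary preconditioning for greedy algorithms. *IEEE Trans. Signal Process.*
- Tropp (2004). Greed is good. *IEEE Trans. Inf. Theory.*
- Vaškevičius, Kanade, Rebeschini (2019). Implicit regularization for optimal sparse recovery. arXiv:1909.05122.
- Welch (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory.*
- Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. *COLT.*
- Zhao, Wang, Yang, Bai, Zhang (2026). Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332.

# APPENDIX

## DETAILED COMPARISON TO RELATED WORKS

**Comparison to [RM].** We do not dispute an expansion as $\eta\to0$ with $\xi$ fixed. Theorem 1 shows that the $\ell_1$ limit inferred from it can fail for the exact flow as $\xi\to0$ with $\eta$ fixed. Proposition 2 shows that erasure also occurs under the interpolation hypothesis of [RM].

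**Comparison to Papazov et al. (2024).** Their characterization assumes bounded trajectories and nonzero limiting balancedness, which here means $u_j(\infty)v_j(\infty)\ne0$. They verify the second assumption when $\lambda$ is at most of order $n\xi/|y|^2$, a range that disappears as $\xi\to0$. Under (2), that assumption fails at arbitrarily small scales. Theorem 2(b) gives recovery for $\lambda$ independent of $\xi$.

**Comparison to Even et al. (2023) and Sanyal et al. (2026).** Their formulas for GD are singular when one step annihilates a weight, which here requires $2\eta|g_j|=1$. This is the case $\mu=0$ of the mechanism behind Theorem 3. Momentum lowers the threshold to $(1-\sqrt\mu)^2$, about $1/380$ at $\mu=0.9$, and the obstruction persists in continuous time.

**Techniques.** Appendix A adapts the Łojasiewicz length argument (Haraux & Jendoubi, 1998; Josz et al., 2023), using proximal points as in Davis & Drusvyatskiy (2019). Counting zeros along a family of solutions is the classical shooting method; see McLeod et al. (1990). Separating signal from interference follows Vaškevičius et al. (2019). The coherence estimate is a variant of those of Welch (1974) and Schnass & Vandergheynst (2008).

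## A PROOF OF PROPOSITION 1

Multiplying $w$ by $\sqrt\lambda$, and $\theta^*,a,\xi$ by $\lambda$, reduces (1) to $\lambda=1$. We use this normalization in all proofs about the flow.

Let $z_1,\dots,z_{2d}$ be the columns of $[X,-X]/\sqrt n$, which are unit vectors. Put

$$b=y/\sqrt n,\qquad r=b-\sum_iw_i^2z_i,\qquad F(w)=\tfrac14|r|^2.$$

Then $\partial_iF=-\langle z_i,r\rangle w_i$, and the flow is $\ddot w+\dot w=-\nabla F$. The energy $E=F+\frac12|\dot w|^2$ satisfies $\dot E=-|\dot w|^2$. So the solution is global, and $|g_j|\le|r|\le|b|$ at all times.

Let $P_B$ be the orthogonal projection onto $\operatorname{span}\{z_i:i\in B\}$. Let $\mathcal C$ be the set of numbers $\frac14|(I-P_B)b|^2$ over $B\subseteq\{1,\dots,2d\}$.

**Lemma 1.** *(a) For all $w$, $\operatorname{dist}(F(w),\mathcal C)\le C|\nabla F(w)|^{4/3}$, where $C$ depends only on $X$.*

*(b) Let $M\ge\max\{1,|b|\}$. With $C$ depending only on $X$ and $M$,*

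$$\int_t^\infty|\dot w|\le C\,E(t)^{1/4}\qquad(t\ge0).\tag{4}$$

*Proof.* (a) Let $\epsilon=|\nabla F|^{1/3}$, $B=\{i:|w_i|>\epsilon\}$ and $\zeta=\sum_{i\notin B}w_i^2z_i$. For $i\in B$ we have $|\langle z_i,r\rangle|\le\epsilon^2$, so $|P_Br|\le C\epsilon^2$. Also $|\zeta|\le C\epsilon^2$ and

$$|\langle r,\zeta\rangle|\le\sum_{i\notin B}|w_i||\partial_iF|\le C\epsilon^4.$$

Since $(I-P_B)b=(I-P_B)(r+\zeta)$,

$$|(I-P_B)b|^2=|r+\zeta|^2-|P_B(r+\zeta)|^2=|r|^2+O(\epsilon^4).$$

(b) Convexity in $r$ gives, for $w$ on the trajectory and any $w'$,

$$F(w)\le F(w')+\langle\nabla F(w),w-w'\rangle+\tfrac M2|w-w'|^2.\tag{5}$$

Fix $t$ and let $D=E(t)-E(t+1)=\int_t^{t+1}|\dot w|^2$. The path has length at most $\sqrt D$ on $[t,t+1]$.

Let $\bar w$ minimize $F(\cdot)+2M|\cdot-w(t)|^2$, and put $h=|\bar w-w(t)|$. Then $|\nabla F(\bar w)|=4Mh$ and $F(\bar w)+2Mh^2\le E(t)$.

The weight $\chi(s)=6(s-t)(t+1-s)$ has integral one on $[t,t+1]$ and vanishes at both ends. Integration by parts gives

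$$\int\chi\langle\nabla F(w),w-\bar w\rangle=\int\chi|\dot w|^2+\int(\dot\chi-\chi)\langle\dot w,w-\bar w\rangle\le C(D+h\sqrt D).$$

Also $E(t)\le\int\chi F(w)+CD$. Averaging (5) with $w'=\bar w$ therefore yields

$$2Mh^2\le E(t)-F(\bar w)\le Mh^2+C(D+h\sqrt D).$$

Thus $h\le C\sqrt D$ and $0\le E(t)-F(\bar w)\le CD$.

Apply (a) at $\bar w$ and use $D\le M^2/4$. Every $x\in[E(t+1),E(t)]$ then has $\operatorname{dist}(x,\mathcal C)\le CD^{2/3}$. Hence

$$\int_t^{t+1}|\dot w|\le\sqrt D\le C\int_{E(t+1)}^{E(t)}\operatorname{dist}(x,\mathcal C)^{-3/4}\,dx.\tag{6}$$

Sum over consecutive unit intervals. Since $\mathcal C$ has at most $4^d$ points, the integral over $[0,E(t)]$ is at most $CE(t)^{1/4}$. ∎

By (4), $w$ converges. Then $\ddot w$ is bounded, so $\dot w\to0$, and the equation forces $\nabla F(w(\infty))=0$. This proves Proposition 1.

## B PROOFS FOR SECTION 3

**Proof sketch.** For the lower bounds we count the zeros of one weight. The count diverges as $\xi\to0$, but it cannot change along a family of runs with no erasure. For the upper bound we trap each true weight in a region where its logarithmic derivative is bounded. This controls the time integral of the error, which keeps every other weight small.

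Negating a column of $X$ together with its coefficient exchanges $u_j$ and $v_j$. We may therefore take signals to be nonnegative when convenient.

We also use the following fact repeatedly. If $\ddot x+\dot x=h(t)x$, the slope $q=\dot x/x$ satisfies

$$\dot q=h-q-q^2=h+\tfrac14-(q+\tfrac12)^2.\tag{7}$$

If $x(0)>0$, $\dot x(0)=0$ and $h\ge-1/4$, comparison shows that $q>-1/2$ and $x>0$ throughout.

### B.1 PROOF OF THEOREM 1

Assume $\theta^*\ge0$, with support $S$. Let $N_j$ be the number of zeros of $u_j$ on $[0,\infty)$.

**Lemma 2.** *(a) If no true feature is erased, then $r(\infty)=0$.*

*(b) At any $(\xi,\theta^*)$ with $r(\infty)=0$, the limit $w(\infty)$ is continuous in these parameters. If also $u_j(\infty)\ne0$, then $N_j$ is finite and locally constant there.*

*Proof.* (a) At the limit, $\langle z_i,r\rangle w_i=0$ for all $i$, so $\langle b-r,r\rangle=0$. Since $u_l\ne0$ for $l\in S$, we also have $\langle b,r\rangle=\sum_{l\in S}\theta_l^*\langle z_l,r\rangle=0$. Hence $r=0$.

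(b) Here $E(t)\to0$. Continuity follows from (4) and continuous dependence on bounded time intervals.

If $u_j(\infty)\ne0$, choose $T$ with $CE(T)^{1/4}<|u_j(T)|$. This inequality persists for nearby parameters, and by (4) it excludes zeros on $[T,\infty)$. The zeros in $[0,T]$ avoid the endpoints. They are simple because $u_j$ is a nonzero solution of a linear second-order equation. Their number is therefore finite and locally constant. ∎

As $\xi\to0$, the function $u_j/\sqrt\xi$ converges on bounded intervals to the solution of

$$\ddot x+\dot x=g_j(0)x,\qquad x(0)=1,\quad\dot x(0)=0.$$

By (2), $g_j(0)<-1/4$, so $x$ changes sign infinitely often. Thus $N_j\to\infty$ as $\xi\to0$.

If no erasure occurred for $\xi\in(0,\xi_0)$, Lemma 2 would make $N_j$ finite and constant on that interval. This contradiction proves (a).

For (b), fix $\xi$ small enough that $N_j\ge1$ for the signal $\theta^*$. For the signal $s_0\theta^*$ we have $|g_j|\le s_0|b|=1/4$ at all times, so $N_j=0$ by (7). Thus $N_j$ is not constant for $s\in[s_0,1]$, and Lemma 2 gives an erasure. ∎

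### B.2 PROOF OF PROPOSITION 2

Arrange that $G_{12}=-\kappa<0$, and let $\kappa'=\max_{j\ge3}|G_{1j}|$. Take $\theta^*=(a_1,a_2,0,\dots,0)$ with $a_1\kappa'<1/4<a_1\kappa$. For small $a_2>0$, the following open conditions hold:

$$g_2(0)<-\tfrac14,\qquad g_1(0)>\max_{j\ge2}|g_j(0)|,\qquad \kappa'a_1+3a_2<\tfrac14.$$

We claim that, as $\xi\to0$, there is a time $T$ with $E(T)\le a_2^2/4$ up to which all weights except $u_1$ are $o(1)$.

Fix a small $\varrho>0$. Until $|w|=\varrho$, each weight solves a linear equation whose coefficient is within $O(\varrho^2)$ of its initial value. The coefficient of $u_1$ is positive and strictly the largest, so $u_1$ grows at a strictly larger exponential rate than the other weights. At the exit time, those weights and their velocities are therefore $o(1)$.

Along subsequences, the motion after this time converges on bounded intervals to a solution in which only $u_1$ is nonzero. It starts at $u_1=\varrho$ with positive velocity and energy at most $F(0)$. Its energy drops below $F(0)$, so it converges to $u_1^2=g_1(0)$. There $F=a_2^2(1-\kappa^2)/4$, which proves the claim.

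Before $T$, we have $r=(a_1-u_1^2)z_1+a_2z_2+o(1)$ and $|r|\le a_1+a_2$. Hence $|g_j|\le\kappa'a_1+3a_2+o(1)<1/4$ for $j\ge3$. After $T$, we have $|g_j|\le|r|\le a_2$.

By (7), $u_j$ and $v_j$ stay positive with slopes above $-1/2$ for all $j\ge3$. If $g_j(\infty)\ne0$, equation (7) would make one of them grow exponentially, contrary to Proposition 1. So $r(\infty)$ is orthogonal to a spanning set and vanishes.

Lemma 2(b) now gives continuity. Since $N_2\to\infty$, it also gives $u_2(\infty)=0$ along a sequence $\xi\to0$. ∎

### B.3 PROOFS OF THEOREM 2(a) AND COROLLARY 1

Let $j$ and $S$ attain $\kappa=\kappa_{k-1}$. Set $\theta_l^*=-a\operatorname{sign}(G_{jl})$ for $l\in S$, with $\operatorname{sign}(0)=1$. Set $\theta_j^*=\sigma$, where $0<\sigma\le a$ and $\sigma<a\kappa-1/(4\lambda)$. Set all other entries to zero. Then

$$(G\theta^*)_j=\sigma-a\kappa<-\frac1{4\lambda}.$$

By Theorem 1(b), the worst-case error is at least $s_0\sigma$ for all small $\xi$. This proves Theorem 2(a).

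Since $G$ has trace $d$ and rank at most $n$, we have $\sum_{j,l}G_{jl}^2\ge d^2/n$. In each row, the $k-1$ off-diagonal entries of largest magnitude have sum of squares at most $\kappa^2$. Every other off-diagonal entry has magnitude at most $\kappa/(k-1)$. Therefore

$$\frac1n\le\frac{1+\kappa^2}{d}+\frac{\kappa^2}{(k-1)^2}.\tag{8}$$

Uniform recovery forces $\kappa\le1/(4\Lambda)$, and (8) then gives (3).

For part (c) of the corollary, (8) forces $\kappa>1+1/(4\Lambda)$ when $c(\Lambda)$ is small enough. We may then take $\sigma=a$ and apply Theorem 1(a).

For part (b), Hoeffding's inequality gives $\max_{j\ne l}|G_{jl}|\le\sqrt{6\log d/n}$ with probability at least $1-1/d$. For large $C$ this implies $\kappa\le\min\{c_0,1/(4\Lambda)\}$, so Theorem 2(b) applies. ∎

### B.4 PROOF OF THEOREM 2(b)

We begin with one true weight subject to interference $\delta(t)$.

**Lemma 3.** *Let $\ddot u+\dot u=(\sigma+\delta-u^2)u$, with $u>0$ initially. Put*

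$$e=\sigma-u^2,\qquad q=\dot u/u,\qquad p=q+\tfrac13,\qquad J=p^2+\tfrac12u^2.$$

*(a) Suppose $J\le A$ initially and $|\sigma+\frac29+\delta-A|<\sqrt A/3$ throughout. Then $u>0$ and $J\le A$ throughout.*

*(b) There is an absolute constant $C_1\ge100$ with the following property. If $\sigma\ge C_1$, $|\delta|\le1$ throughout, and $|e|,|\dot u|\le1$ initially, then $|e|\le C_1\sqrt\sigma$ throughout.*

*Proof.* (a) From (7),

$$\dot p=\sigma+\tfrac29+\delta-u^2-p^2-\tfrac p3,\qquad \dot J=2p\big(\sigma+\tfrac29+\delta-J\big)-\tfrac23J.\tag{9}$$

At $J=A$ we have $|p|\le\sqrt A$, so $\dot J<0$. The resulting bound on $q$ keeps $u$ positive.

(b) Let $x=u-\sqrt\sigma$ and $W=\frac12\dot x^2+\frac12x\dot x+\frac14x^2+\frac14e^2$. Then

$$\dot W=-\frac{\dot x^2}2-\frac{u\,e^2}{2(u+\sqrt\sigma)}+\delta u\Big(\dot x+\frac x2\Big).$$

While $|x|\le\sqrt\sigma/2$, we have $|x|\le|e|/\sqrt\sigma$, and $W$ is comparable to $\dot x^2+e^2$. Thus $\dot W\le-cW+C\sqrt{\sigma W}$ with absolute constants, and $W\le C'\sigma$ persists. This gives $|e|\le2\sqrt{C'\sigma}$ and $|x|\le2\sqrt{C'}$. For large $C_1$, the region $|x|\le\sqrt\sigma/2$ is never left. ∎

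**Setup.** Enlarging $a$ if necessary, assume $a\ge1/(4c_0)$ and $\kappa_{k-1}\le1/(4a)$. By choosing $c_0$ small, we make $a$ larger than any required absolute constant.

By compactness, it suffices to take a sequence with $\xi\to0$ and $\theta^*\to\bar\theta\in\Sigma_{k,a}$, and to show that $\theta(\infty)\to\bar\theta$. If $\bar\theta=0$, this follows from (4). Otherwise, let $\bar\theta$ have entries $\sigma_l\in(0,a]$ on its support $S$.

Put $\tau=\frac12\log(1/\xi)$ and fix $K\ge1$. Call every weight *idle* except the $u_l$ with $l\in S$. Let $T\le K\tau$ be the largest time up to which all idle weights have magnitude at most $e^{-\tau/4}$.

The symbols $O(\cdot)$ and $o(\cdot)$ refer to the sequence. They are uniform in time and may depend on $X,a,\bar\theta,K$. By (4), $w$ is uniformly bounded and

$$\int_0^\infty(|\dot w|+|\dot g|)=O(1).\tag{10}$$

For $l\in S$, write $e_l=\sigma_l-u_l^2$ and $g_l=e_l+\delta_l$, and define $q_l,p_l,J_l$ as in Lemma 3. On $[0,T]$,

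$$\delta_l=\sum_{m\in S\setminus\{l\}}G_{lm}e_m+o(1),\qquad g_j=\sum_{m\in S}G_{jm}e_m+o(1)\quad(j\notin S).\tag{11}$$

Call $l$ *strong* if $\sigma_l\ge3$, and *weak* otherwise.

**Step 1: times up to $\min\{T,\tau/4\}$.** Consider the initial interval on which all $|\delta_l|\le0.3$.

For strong $l$, Lemma 3(a) applies with $A=\sigma_l$, because $0.3+2/9<\sqrt3/3$. It gives $J_l\le\sigma_l$, and hence $|e_l|\le\sigma_l$.

For weak $l$, we have $|g_l|\le4$ while $u_l^2\le0.7$. The quantity $2|u_l|+|\dot u_l|$ then grows at exponential rate at most $2$. So $|u_l|\le e^{-\tau/2}$ on the interval considered.

Thus $|e_l|\le a$ for all $l$, and (11) improves the assumed bound to $|\delta_l|\le1/4+o(1)$. These estimates therefore hold up to $\min\{T,\tau/4\}$.

For weak $l$, we now have $g_l\ge\sigma_l-1/4-o(1)>-1/4$. This is where the sharp constant is used. By (7), $u_l>0$ and $q_l>-1/2$. At $p_l=\sqrt{\sigma_l+0.3}$, equation (9) gives

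$$\dot p_l\le\tfrac29+\tfrac14-0.3-\tfrac13\sqrt{0.3}+o(1)<0.$$

Hence $-1/6<p_l\le\sqrt{\sigma_l+0.3}$, and $J_l\le\sigma_l+1/3$.

**Step 2: the slope at most times.** Fix $l\in S$ and an interval $[0,T']$ with $T'\le T$. Suppose that $u_l>0$ there, and that one of the following holds at each time:

- (i) $l$ is strong, $J_l\le\sigma_l$ and $|\delta_l|\le0.3$;
- (ii) $l$ is weak, $J_l\le\sigma_l+1/3$ and $q_l>-1/2$;
- (iii) $l$ is weak, $J_l\le\sigma_l+1/3$ and $|\delta_l|\le1/20$.

Drop the index $l$. The slope $q$ is bounded, and (7) gives

$$\dot q^2=\frac d{dt}\Big(gq-\frac{q^2}2-\frac{q^3}3\Big)-q\dot g.$$

By (10), both $\int\dot q^2$ and $\int|qu|$ are $O(1)$. Outside a set of times of measure $O(\sqrt\tau)$, we therefore have $|\dot q|\le\tau^{-1/4}$ and $\min\{|q|,u\}\le\tau^{-1/4}$. Call these times *regular*. We claim that, at regular times,

$$g=q(1+q)+o(1),\qquad q\ge-\tfrac12,\qquad g_-\le|\delta|+o(1).\tag{12}$$

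The first relation follows from (7). If $|q|\le\tau^{-1/4}$, the other two follow from it.

Otherwise $u\le\tau^{-1/4}$, so $g=\sigma+\delta+o(1)$, which gives the third relation. If $q<-1/2$, the first relation would give

$$|p|=\tfrac16+\sqrt{\sigma+\delta+\tfrac14}+o(1).$$

In case (i) this exceeds $\sqrt\sigma$. In case (iii) its square exceeds $\sigma+0.37$. Both contradict the bound on $J$, and case (ii) excludes $q<-1/2$ directly. This proves (12).

**Step 3: times after $\tau/4$.** Suppose $T>\tau/4$, and consider $l$ with $\sigma_l\ge C_1$.

If $u_l\le\tau^{-1/4}$ at every regular time in $[0,\tau/8]$, then (12) gives $q_l\ge9$ at those times. This would imply

$$\log u_l(\tau/8)\ge-\tau+9\tau/8-o(\tau),$$

contradicting boundedness. So at some regular time in $[0,\tau/8]$, we have $q_l=o(1)$ and $g_l=o(1)$. Lemma 3(b) applies from that time onward.

At time $\tau/4$, all $l\in S$ therefore satisfy $|e_l|\le C_1\sqrt a$. By (11), for small $c_0$,

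$$|\delta_l|\le\frac{C_1}{4\sqrt a}+o(1)\le\frac1{40}.\tag{13}$$

As long as all $|\delta_l|\le1/20$, the bounds for strong entries persist by Lemma 3. For weak entries, Lemma 3(a) applies with $A=\sigma_l+1/3$, because $1/9+1/20<1/(3\sqrt3)$. It gives $|e_l|\le4$.

Thus $|e_l|\le C_1\sqrt a$ persists for all $l$, and so does (13). By continuity, the hypotheses of Step 2 hold on all of $[0,T]$.

**Step 4: the integrated error.** All integrals in this step are over $[0,T]$. At regular times, $1/2\le1+q_l\le2\sqrt a$. By (12),

$$|g_l|\le2\sqrt a\,|q_l|+o(1),\qquad (q_l)_-\le2|\delta_l|+o(1).$$

The remaining times contribute $O(\sqrt\tau)$ to the integrals. Since $\int q_l=\tau+\log u_l(T)\le\tau+O(1)$ and $|q_l|=q_l+2(q_l)_-$,

$$\int|e_l|\le\int|g_l|+\int|\delta_l|\le2\sqrt a\,\tau+(8\sqrt a+1)\int|\delta_l|+o(\tau).$$

Let $\mathcal I=\max_{l\in S}\int|e_l|$. By (11), $\int|\delta_l|\le\mathcal I/(4a)+o(\tau)$. For $a\ge50$ we can absorb this term and obtain

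$$\mathcal I\le3\sqrt a\,\tau.\tag{14}$$

**Step 5: idle weights stay small.** An idle weight $x$ solves $\ddot x+\dot x=hx$ with $h=\pm g_j$. For $\epsilon>0$, put $H=\dot x^2+(|h|+\epsilon)x^2$. Almost everywhere,

$$\dot H\le-2\dot x^2+2(2h_++\epsilon)x\dot x+|\dot h|x^2\le\big(2h_++2\epsilon+|\dot h|/\epsilon\big)H.$$

Take $\epsilon=\tau^{-1/2}$ and use (10). For $t\le T$,

$$|x(t)|\le\exp\Big(-\tau+\int_0^Th_++o(\tau)\Big).$$

If $j\notin S$, then $\sum_{m\in S}|G_{jm}|\le2\kappa_{k-1}$, so (11) gives $\int h_+\le\mathcal I/(2a)+o(\tau)$. If $x=v_l$ with $l\in S$, then $h_+=(g_l)_-$, and (12) gives the same bound.

By (14), $|x(t)|\le e^{-\tau/2}$ for large $\tau$. This is strictly below the level defining $T$, so $T=K\tau$.

**Step 6: the limit.** By (10) and (14), at some time $t\le K\tau$,

$$\sum_{l\in S}|e_l(t)|+|\dot w(t)|\le4k\sqrt a/K.$$

At that time, $|\theta(t)-\bar\theta|\le C/K$ and $E(t)\le C/K^2$ for large $\tau$, with $C$ independent of $K$. Equation (4) then gives

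$$\limsup|\theta(\infty)-\bar\theta|\le CK^{-1/2}.$$

Since $K$ was arbitrary, the proof is complete. ∎

### B.5 PROOF OF THEOREM 3

We use $b,r,F$ from Appendix A without rescaling, so that $L=2F$. Put $\gamma=2\eta$. The weight $x_t=u_{j,t}$ obeys

$$x_{t+1}=(1+\mu+\gamma g_{j,t})x_t-\mu x_{t-1}.\tag{15}$$

**A signal with a sign change.** The construction in B.3 gives $\theta^*\in\Sigma_{k,a}$ with $\theta_j^*>0$ and $\gamma(G\theta^*)_j<-(1-\sqrt\mu)^2$. Scaling it down if necessary, assume $|1+\mu+\gamma(G\theta^*)_j|<2\sqrt\mu$.

With $g_{j,t}$ frozen at its initial value, (15) has nonreal characteristic roots, so its solution is negative at some step $T_0$. Hence $x_{T_0}<0$ for all small $\xi$. For $T<T_0$ we have $\theta_T=O(\xi)$, and the error is at least $\theta_j^*/2$.

**A signal with no sign change.** We show that there is $s_0\in(0,1)$, independent of small $\xi$, such that $x_t>0$ for all $t$ when the signal is $s_0\theta^*$.

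Since $\|\nabla^2F(w)\|\le|b|+3|w|^2$, there is a fixed ball $|w|\le\varrho$ on which $\|\nabla^2F\|\le(1-\mu)/\gamma$ for all small $|b|$. Put

$$\Delta_t=w_t-w_{t-1},\qquad E_t=F(w_t)+\frac{1+\mu}{4\gamma}|\Delta_t|^2.$$

For a step within this ball, Taylor's inequality and $\gamma\nabla F(w_t)=\mu\Delta_t-\Delta_{t+1}$ give

$$D_t:=E_t-E_{t+1}\ge\frac{1-\mu}{4\gamma}\big(|\Delta_t|^2+|\Delta_{t+1}|^2\big).$$

Thus $|\nabla F(w_t)|\le C\sqrt{D_t}$. By Lemma 1(a), every point of $[E_{t+1},E_t]$ is within $CD_t^{2/3}$ of $\mathcal C$. Summing as in (6), the length travelled within the ball is at most $CE_0^{1/4}\le C|b|^{1/2}$.

Take $|b|$ and $\xi$ small. As long as the iterates have stayed in the ball, this bound gives $|w_t|\le\varrho/2$. The next step has size at most $C|b|^{1/2}+\gamma|b|\varrho<\varrho/2$. By induction, the iterates never leave the ball, and $|g_{j,t}|\le|r_t|\le|b|$ for all $t$.

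Choose $s_0$ so that also $\gamma|b|\le(1-\sqrt\mu)^2$. Then (15) gives $x_{t+1}\ge\sqrt\mu\,x_t>0$ by induction.

**Connecting the two signals.** Fix $T\ge T_0$, and suppose $x_T\ne0$ for every signal $s\theta^*$ with $s\in[s_0,1]$. Since $\mu>0$ and $x_0\ne0$, two consecutive terms of (15) cannot both vanish. Any zero term has neighbours of opposite signs.

The number of sign changes in $x_0,\dots,x_T$ is therefore locally constant in $s$. It is zero at $s_0$ and positive at $1$, which is a contradiction. So $x_T=0$ for some $s$. For that signal $\theta_{j,T}\le0$, and the error is at least $s_0\theta_j^*$.

The last assertion of the theorem follows from (8). ∎
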